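# Recovering a Noisy Square Block with Approximate Frequent Itemsets: Sharp Thresholds and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate frequent itemsets (AFIs) are meant to recover patterns that noise hides from exact mining. Liu et al. supported them with a theorem about one $l\times l$ block of 1s in an $n\times n$ matrix whose entries are flipped independently with probability $p<1/2$. It says that the largest square AFI overlaps the block well when $l$ is a large multiple of $\log n$. Their bound requires $l/\log n\to\infty$ for the overlap to tend to one.

We determine when this estimate succeeds. Fix $p$ and an AFI density $\tau\in(p,1-p)$, and let $D$ be the Kullback–Leibler divergence of Bernoulli($\tau$) from Bernoulli($p$). The transition occurs at $l=(2\log n-3\log\log n)/D+O(1)$. With probability tending to one, the estimate equals the block above the transition and, with ties broken at random, misses it entirely below. For large $l$ we find the critical matrix size up to a factor $1+o(1)$. We also give a finite-sample error bound.

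For fixed $p$ we then find the limiting success probability of the best possible estimator. It follows a normal distribution function across a bounded window of values of $l$, and it is attained without knowledge of $p$ or $l$. The best-tuned AFI needs a side that is larger by order $\sqrt{\log n\log\log n}$. These results are statistical, and the estimators use exhaustive search.

## 1 Introduction

Purchase records, gene expression calls and many other data sets are stored as binary matrices. A group of objects with a common set of attributes then appears as a block of 1s. Recording errors put 0s inside such a block, and exact itemset mining returns only small pieces of it.

The AFI criterion of Liu, Paulsen, Sun, Wang, Nobel and Prins [1] responds by allowing a fixed fraction of 0s in every row and every column. This paper asks how small a block the criterion can find, and whether any other method can find a smaller one.

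**1.1 The Recovery Problem** Let $\mathbf X$ be an $n\times n$ matrix that equals 1 on an $l\times l$ submatrix $C^*$ and 0 elsewhere, with $2\le l\le n$. We observe $\mathbf Y=\mathbf X\oplus\mathbf Z$, where the entries of $\mathbf Z$ are independent Bernoulli($p$) and $0<p<1/2$. Put $q=1-p$.

A *line* is a row or a column. A *$k$-square* is the set of cells in $k$ chosen rows and $k$ chosen columns, and $k$ is its *side*.

**Definition 1.1.** *A line of a $k$-square is dense if at least $\tau k$ of its $k$ cells in the square equal 1. The square is a $\tau$-AFI if all its lines are dense. The estimate $\hat C$ is drawn uniformly from the square $\tau$-AFIs of $\mathbf Y$ of largest side, and is empty if there are none. Its overlap with the block is $\Lambda=|\hat C\cap C^*|/|\hat C\cup C^*|$.*

Logarithms are natural, and "whp" means with probability tending to one as $n\to\infty$. We write
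$$D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},\qquad D=D(\tau\|p),\qquad D'=D(\tau\|q).$$

**1.2 Challenges and Contributions** Theorem 1 of [1] takes $\tau\in(1/2,q)$ and an explicit constant $b=b(p,\tau)$. It bounds the probability that $\Lambda\le(1-\alpha)/(1+\alpha)$ when $l>16\alpha^{-1}(\log_b n+2)$ and $n$ is large. The factor $\alpha^{-1}$ suggests that higher accuracy requires a larger block. We show that this is not so.

Two features make a sharp analysis difficult. The row and column constraints involve the same cells. Also, a subsquare of an AFI need not be an AFI, so the absence of AFIs of one side says nothing about larger sides. Our results are as follows.

- Theorem 1 is a finite-sample bound for all $p<\tau<q$. For fixed parameters it gives exact recovery whp once $l\ge(2+\epsilon)\log n/D$.
- Theorem 2, the main result, locates the transition of $\hat C$ for fixed $p$, including the leading constant of the critical matrix size.
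- Theorem 3 gives the optimal success probability over all estimators for fixed $p$, together with a tuning-free estimator that attains it. Corollary 2 measures how far the best AFI falls short.

**1.3 Outline** Section 2 reviews earlier work. Section 3 treats the AFI estimate, and Section 4 compares it with arbitrary estimators. Section 5 concludes. All proofs are in the appendix.

## 2 Background and Related Work

The closest work is [1] and the fuller account by Sun and Nobel [2], which concern approximate recovery and consistency of the same estimate.

Later work studied likelihood and scan methods. Hajek, Wu and Xu [3] found first-order information limits for a hidden community of known size and known distributions. In our parameters their threshold reads $l\,D(q\|p)\sim2\log n$. Butucea, Ingster and Suslina [4] treated Gaussian submatrices, and Huleihel [5] treated general planted subgraphs up to a constant factor. Liu and Arias-Castro [6] used a size-penalized scan to adapt to an unknown size, at the optimal order of signal strength. None of these papers analyzes the AFI estimate. At logarithmic size, a first-order threshold leaves a range of $o(\log n)$ values of $l$ undecided, and Theorem 3 gives the success probability throughout that range.

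All-or-nothing transitions are known in related models [7, 8]. A recent preprint [9] obtains a Gaussian profile for the estimation error of a planted clique when the background edge probability tends to one polynomially fast. In that model the planted structure has no errors. Here the normal law comes from the errors inside the block, as in the normal approximation for channel coding [10].

For pure noise, Balister, Bollobás, Sahasrabudhe and Veremyev [11] proved two-point concentration for the largest subgraph of a given *average* density. The second-order term there is $-2\log\log n$. Constraining every line changes the coefficient to $-3$. Fountoulakis, Kang and McDiarmid [12] treated a fixed number of exceptions per vertex.

We use several established techniques.

- The moment method follows Bollobás and Erdős [13].
- The leading term of Lemma 1 is the tail bound for read-two families [14].
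- Lemma 3 rests on the enumeration theorem of Canfield, Greenhill and McKay [15].
- The converse in Theorem 3 is a truncated second moment argument, as in [16]. Its truncation resembles the flatness condition of [11].

## 3 Recovery of a Block by AFIs

We begin with a bound that holds for every matrix size.

**Theorem 1.** *Let $p<\tau<q$, let $0\le u<l$ be an integer, and put $h=l-u$. Then*
$$P\Big(\Lambda<1-\frac{4u}{l}\Big)\le\big(2l\,e^{-hD'}\big)^{u+1}+2l^{2u}\big(2nl\,e^{-hD/2}\big)^{u+1}.\tag{3.1}$$
*In particular,*
$$P(\hat C\ne C^*)\le 2l\,e^{-lD'}+4nl\,e^{-lD/2}.\tag{3.2}$$
*Both bounds hold for any rule of breaking ties. They remain valid if an adversary inspects $\mathbf Z$ and undoes any set of flips.*

As an illustration take $n=800$ and $p=0.1$, as in the example of [1]. That example uses $l=400$ and $\tau=0.85$, and guarantees overlap $0.6$ with probability about $0.95$. With $l=50$ and $\tau=0.6$, inequality (3.2) guarantees exact recovery with probability above $0.998$.

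The adversary is of the monotone type studied in [17]. By coupling, the theorem also covers independent flips with unequal probabilities, each at most $p$.

The idea of the proof is short. A competitor of $C^*$ must contain lines that do not belong to $C^*$. Each such line can be chosen in about $n$ ways. Each cell lies in at most two lines, so each such line also costs a factor $e^{-lD/2}$ in probability.

**Corollary 1.** *Fix $p<\tau<q$ and $\epsilon>0$, and let $l\ge(2+\epsilon)\log n/D$. Then $\hat C=C^*$ whp. For each $\alpha\in(0,1)$ there is a $c>0$ such that $P(\Lambda<1-\alpha)\le e^{-cl^2}$ for large $n$. Hence $\Lambda\to1$ almost surely.*

To locate the transition, define for $p<\tau<1$
$$\rho=\sqrt{\frac{p(1-\tau)}{q\tau}},\qquad n_k=\frac{(1-\rho)\sqrt{2\pi\tau(1-\tau)}}{e}\;k^{3/2}\,\rho^{\,\tau k-\lceil\tau k\rceil}\,e^{kD/2},\qquad N(l)=\min_{k\ge l}n_k .$$
Let $\mathcal A$ be the event that $C^*$ is itself a $\tau$-AFI. Exact recovery is impossible outside $\mathcal A$.

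**Theorem 2.** *Fix $p$, $\epsilon\in(0,1)$ and a compact interval $J\subset(p,1)$. Let $n\to\infty$, with $l$ and $\tau\in J$ depending on $n$ in any way.*

*(i) If $n\le(1-\epsilon)N(l)$, then $P(\hat C=C^*)=P(\mathcal A)-o(1)$.*

*(ii) If $n\ge(1+\epsilon)N(l)$, then $\Lambda=0$ whp.*

*(iii) In every case, $P(\mathcal A\cap\{0<\Lambda<1\})\to0$.*

For fixed $\tau<q$ and $l\to\infty$ we have $P(\mathcal A)\ge1-2le^{-lD'}\to1$. So $N(l)$ is the critical matrix size, and whp the overlap is either 0 or 1, even at the transition. Since
$$\log n_k=\tfrac12kD+\tfrac32\log k+O(1),\tag{3.3}$$
the transition in $l$ lies within a bounded distance of $(2\log n-3\log\log n)/D$.

The minimum in the definition of $N(l)$ is needed. For large $k$, the sequence $n_k$ drops whenever passing from $k$ to $k+1$ permits one more 0 per line. These are the steps called 0-extensions in [1].

Theorem 2 also shows that the constant $b=\exp\{3(2\tau-1)^2/(8p)\}$ stated in [1] cannot be kept for very small $p$. For $p=0.001$, $\tau=0.99$, $\alpha=1/2$ and $l\sim0.2\log n$, the bound stated there tends to zero, whereas part (ii) gives $\Lambda=0$ whp.

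## 4 The Limit of All Recovery Methods

We now allow arbitrary estimators. Let $\Phi$ be the standard normal distribution function, and set
$$w=\log\frac qp,\qquad I=D(q\|p)=(q-p)w,\qquad \sigma=2w\sqrt{pq},\qquad z=\frac{lI-2\log(en/l)}{\sigma}.$$

**Definition 4.1.** *Let $L=\lceil\log^2n\rceil$. If $\mathbf Y$ has a square $\frac12$-AFI of side at least $L$, let $\tilde C$ be a largest one. Otherwise let $\tilde C$ maximize*
$$\hat w\sum_{(i,j)\in C}(2Y_{ij}-1)-2\log\binom nk$$
*over all $k$-squares $C$ with $1\le k<L$. Here $\hat w=\log\{(1-\bar Y)/\bar Y\}$, where $\bar Y$ is the mean entry of $\mathbf Y$. We set $\hat w=0$ if $\bar Y\in\{0,1\}$.*

This estimate uses neither $p$ nor $l$.

**Theorem 3.** *Fix $p$, and let $n\to\infty$ with $l$ depending on $n$ in any way.*

*(i) $P(\tilde C=C^*)\ge\Phi(z)-o(1)$.*

*(ii) Let $C^*$ be a uniformly random $l$-square, and fix $\alpha\in(0,1]$. Every estimator, even one that knows $p$ and $l$, has overlap at least $\alpha$ with probability at most $\Phi(z)+o(1)$.*

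Thus the optimal probabilities of exact recovery and of any fixed positive overlap both equal $\Phi(z)+o(1)$. Near the transition, increasing $l$ by one increases $z$ by about $I/\sigma$. The window therefore has bounded width, and it lies at $l=(2\log n-2\log\log n)/I+O(1)$.

The reason for the normal law is that the log-likelihood ratio of the block is approximately normal, with mean $Il^2$ and standard deviation $\sigma l$. Recovery succeeds essentially when this ratio exceeds the logarithm of the number of possible blocks. An AFI is instead limited by the worst line of the block, and the next result gives the cost.

**Corollary 2.** *Fix $p$ and $\epsilon\in(0,1)$, and let $n,l\to\infty$.*

*(i) If $z\ge(1+\epsilon)\sqrt{2l\log l}$, the choice $\tau=q-(1+\epsilon/2)\sqrt{2pq\log l/l}$ gives $\hat C=C^*$ whp.*

*(ii) If $z\le(1-\epsilon)\sqrt{2l\log l}$, then whp there is no $\tau\in(0,1]$ for which $C^*$ is a largest square $\tau$-AFI.*

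A tuned AFI is therefore optimal to first order. The side it needs exceeds the optimal side by $(2\sigma I^{-3/2}+o(1))\sqrt{\log n\log\log n}$, and choosing $\tau$ after seeing the data does not remove this gap.

## 5 Conclusion

For one square block and a fixed noise level, we have found the recovery threshold of the AFI estimate, the limiting success probability of the best estimator, and the distance between the two thresholds. We have not treated rectangular blocks or several blocks, and we make no claim about efficient computation.

## References

[1] J. Liu, S. Paulsen, X. Sun, W. Wang, A. Nobel, J. Prins. Mining approximate frequent itemsets in the presence of noise: algorithm and analysis. In SDM 2006.

[2] X. Sun, A. B. Nobel. On the size and recovery of submatrices of ones in a random binary matrix. JMLR 9:2431–2453, 2008.

[3] B. Hajek, Y. Wu, J. Xu. Information limits for recovering a hidden community. IEEE Trans. Inform. Theory 63, 2017.

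[4] C. Butucea, Yu. Ingster, I. Suslina. Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. ESAIM Probab. Stat. 19, 2015.

[5] W. Huleihel. Recovery of planted subgraphs. arXiv:2607.00897.

[6] Y. Liu, E. Arias-Castro. A multiscale scan statistic for adaptive submatrix localization. arXiv:1906.08884.

[7] J. Niles-Weed, I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138.

[8] E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, I. Zadik. Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830.

[9] Recovery of planted independent sets and pointwise anti-concentration of the independence number. arXiv:2612.44343.

[10] Y. Polyanskiy, H. V. Poor, S. Verdú. Channel coding rate in the finite blocklength regime. IEEE Trans. Inform. Theory 56, 2010.

[11] P. Balister, B. Bollobás, J. Sahasrabudhe, A. Veremyev. Dense subgraphs in random graphs. arXiv:1803.10349.

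[12] N. Fountoulakis, R. J. Kang, C. McDiarmid. The t-stability number of a random graph. Electron. J. Combin. 17, 2010.

[13] B. Bollobás, P. Erdős. Cliques in random graphs. Math. Proc. Cambridge Philos. Soc. 80:419–427, 1976.

[14] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-k families of functions. Random Structures Algorithms 47, 2015.

[15] E. R. Canfield, C. Greenhill, B. D. McKay. Asymptotic enumeration of dense 0-1 matrices with specified line sums. J. Combin. Theory A 115, 2008. arXiv:math/0606496.

[16] C. Butucea, Yu. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. arXiv:1109.0898.

[17] U. Feige, J. Kilian. Heuristics for semirandom graph problems. J. Comput. System Sci. 63, 2001.

## 6 Appendix

A line is *foreign* if it is not a line of $C^*$. Two squares have *intersection type* $(a,b)$ if they share exactly $a$ rows and $b$ columns. Given an $h$-square, the $k$-squares of type $(a,b)$ with it satisfy
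$$\text{fraction of all }k\text{-squares}\le(hk/n)^{a+b},\qquad\text{number}\le h^{2h-a-b}\,n^{2k-a-b}.\tag{6.1}$$
The first bound is a union bound over the shared lines. The second counts the lines removed and the lines added. In asymptotic arguments we pass to subsequences in order to separate cases.

### 6.1 The Finite-Sample Bound

For $p<\tau<1$ put $\psi(t)=\log(q+pe^t)$ and $\theta=-2\log\rho>0$. Then $D=\theta\tau-\psi(\theta)$. Since $\psi$ is strictly convex and $\psi(0)=0$, the number $g=\psi(\theta)/2-\psi(\theta/2)$ is positive.

**Lemma 1.** *Mark $r$ rows and $s$ columns of a $k$-square, and suppose that their cells are independent Bernoulli($p$). The probability that all marked lines are dense is at most*
$$\exp\{-(r+s)kD/2-g\,[\,r(k-s)+s(k-r)\,]\}.$$

*Proof.* Let $T$ be the sum of the marked line totals. It counts $rs$ cells twice and $M=r(k-s)+s(k-r)$ cells once, and $2rs+M=k(r+s)$. Therefore
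$$\log Ee^{\theta T/2}=rs\,\psi(\theta)+M\psi(\theta/2)=\tfrac12k(r+s)\psi(\theta)-Mg.$$
Apply Markov's inequality to the event $T\ge\tau k(r+s)$. ∎

**Lemma 2.** *Let $h,j\ge1$ be integers and suppose that $x=2nl\,e^{-hD/2}\le1/2$. Consider the squares of side at least $h$ that have at least $j$ foreign lines, all of them dense. Their expected number is at most $2l^{2(l-h)}x^j$.*

*Proof.* The number of $k$-squares with $r$ foreign rows and $s$ foreign columns is
$$\binom{n-l}r\binom l{k-r}\binom{n-l}s\binom l{k-s}\le l^{2(l-k)}\frac{(nl)^{r+s}}{r!\,s!}.$$
By Lemma 1 and the binomial theorem, the expectation is at most
$$\sum_{k\ge h}l^{2(l-k)}\sum_{m\ge j}\frac{x^m}{m!}\le\tfrac43\,l^{2(l-h)}\cdot2(e^{1/2}-1)\,x^j\le2l^{2(l-h)}x^j.\qquad∎$$

**Proof of Theorem 1:** Suppose that $C^*$ contains no square AFI of side at least $h$. Start from $C_0=C^*$. For $i=0,\dots,u$, pick a line of $C_i$ that is not dense. Form $C_{i+1}$ by deleting that line and the lowest-numbered line of $C_i$ in the other direction.

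There are at most $(2l)^{u+1}$ possible sequences of picked lines, and each sequence determines the squares $C_i$. For a fixed sequence, the cells of the $i$th line within $C_i$ form pairwise disjoint sets, each of size at least $h$. By the Chernoff bound, all these lines fail to be dense with probability at most $e^{-(u+1)hD'}$. This gives the first term of (3.1).

Lemma 2 with $j=u+1$ gives the second term. If $x>1/2$, that term exceeds 1 and there is nothing to prove.

Outside these two exceptional events, every largest square AFI has side $k\ge l-u$ and has $r+s\le u$ foreign lines. It omits $2(l-k)+r+s\le3u$ lines of $C^*$. Hence
$$1-\Lambda\le\frac{3ul+uk}{\max(k,l)^2}\le\frac{4u}l .$$

Undoing flips only adds 1s inside $C^*$ and removes 1s outside it. It therefore preserves every AFI inside $C^*$, and it cannot make a foreign line dense. So the same argument applies in the presence of the adversary. ∎

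**Proof of Corollary 1:** Exact recovery follows from (3.2). Choose $\nu\in(0,\alpha/4]$ with $(1-\nu)(2+\epsilon)>2$, and put $u=\lfloor\nu l\rfloor$. For some $c'>0$ and large $n$, both $2le^{-hD'}$ and $2nl^3e^{-hD/2}$ are at most $e^{-c'l}$. So (3.1) is at most $2e^{-c'\nu l^2}$. This is summable in $n$, and the Borel–Cantelli lemma applies. ∎

### 6.2 The AFI Threshold

All estimates in this subsection are uniform over $\tau\in J$. Let $\beta_k$ be the probability that a $k\times k$ Bernoulli($p$) matrix is a $\tau$-AFI. Put $\mu_k=\binom nk^2\beta_k$ and $k_*=2\log n/D$.

We use the following special case of [15, Theorem 1]. Let $k\to\infty$. Prescribe row sums $s_i$ and column sums $t_j$ with a common total $M$, where $M/k^2$ stays in a compact subset of $(0,1)$ and all the sums are within $o(\sqrt k)$ of $M/k$. The number of $k\times k$ binary matrices with these sums is
$$(e^{-1/2}+o(1))\binom{k^2}{M}^{-1}\prod_i\binom k{s_i}\prod_j\binom k{t_j}.\tag{6.2}$$

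**Lemma 3.** *As $k\to\infty$, $\beta_k^{1/(2k)}=(1+o(1))\,k/(e\,n_k)$.*

*Proof.* Put $t=\lceil\tau k\rceil$, $\lambda=t/k$ and $\rho_k^2=p(1-\lambda)/(q\lambda)$. Let $x,y\in\mathbb Z_{\ge0}^k$ have a common sum $|x|=|y|=m$. Write $Q(x,y)$ for the probability that a Bernoulli($\lambda$) matrix has row sums $t+x_i$ and column sums $t+y_j$. A change of measure gives
$$\beta_k=e^{-k^2D(\lambda\|p)}\,\Sigma,\qquad\Sigma=\sum_{|x|=|y|}\rho_k^{|x|+|y|}Q(x,y).$$

Let $H=\lceil\log^2k\rceil$ and $v=(2\pi k\lambda(1-\lambda))^{-k}$. Call a vector *flat* if its coordinates are at most $H$. Write $B_j(i)=P(\mathrm{Bin}(j,\lambda)=i)$. For flat $x$ and $y$, formula (6.2) gives
$$Q(x,y)=\Theta(1)\,\frac{\prod_iB_k(t+x_i)\prod_jB_k(t+y_j)}{B_{k^2}(kt+m)}=v\,e^{o(k)}.\tag{6.3}$$
The last step uses Stirling's formula. Each factor in the numerator is uniformly $(1+o(1))(2\pi k\lambda(1-\lambda))^{-1/2}$, and the denominator is $e^{-O(H^2)}$.

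We next use the classical fact that making line sums more even cannot decrease the number of matrices. To see it, take two rows with sums $s_1\ge s_2+2$, and fix all other rows and all column sums. Suppose the two rows must have two 1s in $c$ columns and exactly one 1 in $d$ columns. Then $s_1-c\ge d/2+1$, so the number of completions satisfies $\binom d{s_1-c}\le\binom d{s_1-1-c}$. The same argument applies to columns.

Repeated evening turns any pair with $m\le kH$ into a flat pair with the same $m$. Hence $Q(x,y)\le ve^{o(k)}$ for all such pairs. Pairs with $m>kH$ contribute at most $\rho_k^{2kH}=o(v)$ to $\Sigma$, because the values of $Q$ sum to at most 1. Therefore $\Sigma\le ve^{o(k)}(1-\rho_k)^{-2k}$.

For the lower bound, keep only flat pairs. By (6.3) and the Cauchy–Schwarz inequality,
$$\Sigma\ge ve^{o(k)}\sum_{m=0}^{kH}\Big(\sum_{x\text{ flat},\,|x|=m}\rho_k^{m}\Big)^2\ge\frac{ve^{o(k)}}{kH+1}\Big(\frac{1-\rho_k^{H+1}}{1-\rho_k}\Big)^{2k}=ve^{o(k)}(1-\rho_k)^{-2k}.$$

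Finally, $\rho_k=\rho+O(1/k)$ and $kD(\lambda\|p)=kD+(t-\tau k)\theta+O(1/k)$. Taking $2k$-th roots gives the claim. ∎

**Lemma 4.** *There are constants $\eta,c\in(0,1)$, depending only on $p$ and $J$, such that the following holds for large $n$. Let $(1-\eta)k_*\le k\le3k_*$, and let $B$ be a square of side at most $k$. Fix the entries of $B$ arbitrarily, and let all other entries be independent Bernoulli($p$). Then the expected number of $k$-square AFIs $C\ne B$ sharing a line with $B$ is at most $n^{-2c}(\mu_k+1)$.*

*Proof.* Put $\gamma=\min_{\tau\in J}D/(12\log(1/p))$, and let $C$ have type $(a,b)$ with $B$.

Suppose first that $\min(a,b)\le\gamma k$. Every assignment of the $ab$ shared cells has probability at least $p^{ab}$ under pure noise. So $C$ is an AFI with probability at most $\beta_kp^{-ab}\le\beta_kn^{(a+b)/2}$. By (6.1), these squares contribute at most
$$\mu_k\sum_{a+b\ge1}(k^2/\sqrt n)^{a+b}=O(\mu_kk^2/\sqrt n).$$

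Now suppose that $a,b>\gamma k$. Mark the $r=k-a$ rows and $s=k-b$ columns of $C$ that are not lines of $B$. Since $C\neq B$, we have $r+s\ge1$. By (6.1) there are at most $(kn)^{r+s}$ such squares. By Lemma 1 they contribute at most $\sum_{r+s\ge1}y^{r+s}$, where
$$y=kn\,e^{-k(D/2+\gamma g)}\le k\,n^{1-(1-\eta)(1+2\gamma g/D)}.$$
The ratio $g/D$ is bounded away from zero on $J$. Hence $y\le n^{-3c}$ for small enough $\eta$ and $c$. Taking also $c<1/4$ completes the proof. ∎

**Proof of Theorem 2:** Every square other than $C^*$ of side at least $l$ has a foreign line. If $l>2k_*$, Lemma 2 with $h=l$ and $j=1$ shows that whp no such square is an AFI. This proves (i) and (iii) in that case, and the hypothesis of (ii) fails by (3.3).

Assume from now on that $l\le2k_*$. Lemma 2 with $h=\lceil3k_*\rceil$ shows that whp no square AFI has side above $3k_*$. Let $K$ be the set of integers $k$ with $\max\{l,(1-\eta)k_*\}\le k\le3k_*$. By Lemma 3 and Stirling's formula,
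$$\mu_k=\big((1+o(1))\,n/n_k\big)^{2k}\quad\text{uniformly for }k\in K.\tag{6.4}$$

For $k\in K$, let $U_k$ count the $k$-square AFIs that share no line with $C^*$. Let $V_k$ count the remaining $k$-square AFIs other than $C^*$. Then
$$EU_k=(1-o(1))\mu_k,\qquad EV_k\le n^{-2c}(\mu_k+1),\qquad\operatorname{Var}U_k\le2\mu_k+n^{-2c}\mu_k^2.\tag{6.5}$$
The first relation holds because $EU_k=\binom{n-l}k^2\beta_k$. The second is Lemma 4 with $B=C^*$.

For the third, note that $U_k$ depends only on cells where $\mathbf Y=\mathbf Z$. Condition on a given square $B$ being counted by $U_k$. Then $B$ contributes 1, and the squares sharing no line with $B$ contribute at most $EU_k$ in expectation. The rest contribute at most $n^{-2c}(\mu_k+1)$, by Lemma 4 applied to $\mathbf Z$. Summing over $B$ gives the variance bound.

*Part (i).* Since $n\le n_l$, relation (3.3) gives $l\ge(1-o(1))k_*$. So $K$ contains every integer in $[l,3k_*]$. By (6.4), $\mu_k\le(1-\epsilon/2)^{2k}$ on $K$. Hence $\sum_{k\in K}E(U_k+V_k)\to0$, and whp no square AFI other than $C^*$ has side at least $l$.

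*Parts (ii) and (iii).* If $\mu_k\le n^c$, then (6.5) gives $V_k=0$ with probability $1-O(n^{-c})$. If $\mu_k>n^c$, the inequalities of Chebyshev and Markov give $U_k\ge\mu_k/2$ and $V_k\le n^{-c}\mu_k$ with probability $1-O(n^{-c})$. As $|K|=O(\log n)$, whp $V_k\le2n^{-c}U_k$ for all $k\in K$. Let $\hat k$ be the side of $\hat C$. Because ties are broken uniformly,
$$P(\hat k\in K,\ 0<\Lambda<1)\to0.\tag{6.6}$$

Let $k_0$ be the largest $k$ with $n\ge(1+\epsilon)n_k$. By (3.3), $k_0\sim k_*$. The hypothesis of (ii) says exactly that $k_0\ge l$. In that case $k_0\in K$, and $\mu_{k_0}\to\infty$ by (6.4). So (6.5) gives
$$U_{k_0}\to\infty\quad\text{in probability.}\tag{6.7}$$
Thus whp $\hat k\ge k_0$ and $\hat k\in K$. On this event $\hat C=C^*$ requires $\hat k=k_0=l$, and it then has conditional probability at most $1/U_{k_0}$. Together with (6.6), this proves (ii), and also (iii) when $k_0\ge l$.

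If $k_0<l$, then $\hat k\ge l>k_0$ on $\mathcal A$. So on $\mathcal A$ we have $\hat k\in K$ apart from an event of vanishing probability, and (iii) follows from (6.6). ∎

### 6.3 Arbitrary Estimators

For a set $A$ of cells put $W(A)=w\sum_{(i,j)\in A}(2Y_{ij}-1)$. For a $k$-square $C$ put $S(C)=W(C)-2\log\binom nk$.

Let $P_0$ be the law of pure noise, and let $P_C$ be the law with block $C$. Then $dP_C/dP_0=e^{W(C)}$. A cell outside the block satisfies $Ee^{W}=1$. A cell inside the block contributes mean $I$ and variance $\sigma^2$ to $W$. So for $l<L$ with $l\to\infty$, Stirling's formula and the central limit theorem give
$$S(C^*)=\sigma l\,(z+\xi)+O(\log l),\qquad\xi=\frac{W(C^*)-Il^2}{\sigma l}\Rightarrow N(0,1).\tag{6.8}$$

Call a type $(a,b)$ *thin* if $\min(a,b)\le\log n/(2w)$, and *thick* otherwise. For a thin type,
$$e^{wab}\le n^{(a+b)/2}.\tag{6.9}$$
Put $\kappa=(q-p)/16$. For $a,b\le k$ we have
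$$k^2-ab=\tfrac12(k-a)(k+b)+\tfrac12(k-b)(k+a).$$
Since $I/(2w)=8\kappa$, it follows that if $(a,b)$ is thick and $kI\ge(2-\kappa)\log n$, then
$$I(k^2-ab)\ge(1+3\kappa)(2k-a-b)\log n.\tag{6.10}$$

For an $l$-square $C$, let $T_C$ be the event that, for every $d\ge1$ and every rectangle $A$ obtained by deleting $d$ lines of $C$,
$$W(C\setminus A)\ge I\,|C\setminus A|-2wd\sqrt{l\log(2l)}.$$

**Lemma 5.** *We have $P_C(T_C)\ge1-1/l$. If $lI\ge(2-\kappa)\log n$ and $n$ is large, then on $T_C$ every such rectangle $A$ of thick dimensions satisfies $W(C\setminus A)\ge(1+2\kappa)\,d\log n$.*

*Proof.* There are at most $(2l)^d$ choices of $A$, and $dl/2\le|C\setminus A|\le dl$. By Hoeffding's inequality, each choice violates the condition with probability at most $(2l)^{-2d}$. Summing over $A$ and $d$ proves the first claim. The deviation term is $o(|C\setminus A|)$ as $l\to\infty$, so the second claim follows from (6.10). ∎

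**Proof of Theorem 3(i):** If $l\ge L$, apply Theorem 1 with $\tau=1/2$. Let $l<L$. By Lemma 2 with $h=L$, whp the second branch of Definition 4.1 is used. Also $|\bar Y-p|\le n^{-1/2}$ whp, so the scores differ from $S(C)$ by $o(1)$, uniformly over squares of side below $L$.

There is nothing to prove if $z\to-\infty$. We may therefore assume that $z$ is bounded below, which gives $lI\ge(2-o(1))\log n$. We compare $C^*$ with the other squares $C$ of side $k<L$.

*Thin intersections.* Here $Ee^{S(C)}\le e^{wab}\binom nk^{-2}$. By (6.1) and (6.9), the sum of these expectations is at most
$$L\sum_{a,b\ge0}(L^2/\sqrt n)^{a+b}\le2L.$$
By Markov's inequality, whp all such squares have $S(C)\le2\log L$.

*Thick intersections.* Suppose $C\ne C^*$ omits $d$ lines of $C^*$ and has $f$ foreign lines. Then $f-d=2(k-l)$ and $d+f\ge1$. Write $R$ for any term that is uniformly $O((d+f)\log\log n)$. Comparing the two binomial coefficients gives
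$$S(C)-S(C^*)=\big[W(C\setminus C^*)-f\log n\big]-\big[W(C^*\setminus C)-d\log n\big]+R.\tag{6.11}$$
By Lemma 5, whp the second bracket is at least $2\kappa d\log n$ for all such $C$.

To bound the first bracket, put
$$H_{df}=d\log(2l\log n)+f\log(2n\log n)=f\log n+R.$$
At most $(2l)^d(2n)^f$ squares have given $d$ and $f$. So the sum of $e^{-H_{df}}$ over all $C\ne C^*$ is $O(1/\log n)$. Since $Ee^{W(C\setminus C^*)}=1$, Markov's inequality shows that whp $W(C\setminus C^*)\le H_{df}$ for all $C$. The first bracket is then at most $R$. If $k<l$, then $f<d$, and (6.11) is at most $-\kappa\log n$ for large $n$.

For $k\ge l$ we need a stronger bound. For one noise cell, the function $\varphi(t)=\log E_0e^{tW}$ has $\varphi(1)=0$ and $\varphi'(1)=I$. Fix $\delta\in(0,1)$ with $\varphi(1-\delta)\le-\delta I/(1+\kappa)$. By (6.10) and the inequality $(1+\kappa)^2\le1+3\kappa$,
$$Ee^{(1-\delta)W(C\setminus C^*)}\le e^{-\delta(1+\kappa)f\log n}.$$
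The same union bound shows that whp, for all such $C$,
$$(1-\delta)W(C\setminus C^*)\le H_{df}-\delta(1+\kappa)f\log n.$$
So the first bracket is at most $-\delta\kappa f\log n+R$. Thus (6.11) is at most $-\frac12\delta\kappa\log n$ for large $n$.

Apart from an event of vanishing probability, therefore, $\tilde C=C^*$ whenever $S(C^*)>2\log L+1$. Since $\log L=o(l)$, relation (6.8) shows that this has probability $\Phi(z)+o(1)$. ∎

**Proof of Theorem 3(ii):** We may assume that $z$ is bounded above, so that $l=O(\log n)$. By conditioning on any auxiliary randomness, we may also assume that the estimator is deterministic.

For each $l$-square $C$ we define an event $G_C$ that depends only on the entries in $C$. If $l\le\log n/(2w)$, let $G_C$ be the sure event. In that case every type is thin. Otherwise let
$$G_C=T_C\cap\{W(C)\le Il^2+l^{3/2}\}\cap\{S(C)\le-\sqrt l\,\}.$$
In both cases $P_C(G_C)\ge1-\Phi(z)-o(1)$, by (6.8) and Lemma 5.

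Let $C$ and $C'$ be $l$-squares of type $(a,b)$, and put $A=C\cap C'$. Integrating out the cells of $C'\setminus C$ gives
$$E_0\big[e^{W(C)+W(C')}1_{G_C}1_{G_{C'}}\big]\le E_C\big[e^{W(A)}1_{G_C}\big].$$
Let $M_{ab}$ be the right side multiplied by the fraction of $l$-squares that have type $(a,b)$ with $C$. We bound $M_{ab}$ in three cases.

1. If $(a,b)$ is thin, then (6.1) and (6.9) give $M_{ab}\le(l^2/\sqrt n)^{a+b}$.

2. Suppose $(a,b)$ is thick and $lI\ge(2-\kappa)\log n$. Put $d=2l-a-b$. On $G_C$, Lemma 5 gives
$$W(A)\le2\log\binom nl-\sqrt l-(1+2\kappa)d\log n.$$
By (6.1), the fraction is at most $(ln)^d\binom nl^{-2}$. So $M_{ab}\le e^{-\sqrt l}(l\,n^{-2\kappa})^d\le e^{-\sqrt l}$.

3. Suppose $(a,b)$ is thick and $lI<(2-\kappa)\log n$. On $G_C$, the first two conditions and the inequality $ab\le l(a+b)/2$ give
$$W(A)\le Iab+O(l^{3/2}\sqrt{\log l})\le(1-\kappa/2)(a+b)\log n+o(\log^2n).$$
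Since $a+b>\log n/w$, we get $M_{ab}\le(l^2n^{-\kappa/2})^{a+b}e^{o(\log^2n)}=e^{-\Omega(\log^2n)}$.

Thick types occur only when $l>\log n/(2w)$. Hence
$$\sum_{a\ge1}\sum_{b\ge0}a\,M_{ab}\le e^{-\Omega(\sqrt{\log n})}.\tag{6.12}$$

For each row $i$ define
$$F_i=\binom nl^{-2}\sum_{C\text{ having row }i}e^{W(C)}1_{G_C}.$$
A pair of squares of type $(a,b)$ shares $a$ rows, so $\sum_iE_0F_i^2$ is at most the left side of (6.12).

If the estimate has at most $l^2/\alpha$ cells, let $\mathcal R$ be the set of rows it meets. Otherwise let $\mathcal R$ be empty. Overlap at least $\alpha$ forces $\mathcal R$ to contain a row of $C^*$. By a change of measure and the Cauchy–Schwarz inequality,
$$P\big(G_{C^*}\cap\{\text{overlap}\ge\alpha\}\big)\le E_0\sum_{i\in\mathcal R}F_i\le\Big(\frac{l^2}\alpha\sum_iE_0F_i^2\Big)^{1/2}\to0.$$
Adding $P(G_{C^*}^c)\le\Phi(z)+o(1)$ completes the proof. ∎

**Proof of Corollary 2:** For fixed $x>0$ put $\tau_x=q-x\sqrt{2pq\log l/l}$. Taylor expansion at $q$ gives
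$$lD(\tau_x\|q)=(x^2+o(1))\log l,\qquad lD(\tau_x\|p)-2\log n=\sigma\big(z-x\sqrt{2l\log l}\big)+O(\log l).\tag{6.13}$$
For (i), take $x=1+\epsilon/2$. Then both terms of (3.2) tend to zero.

For (ii), take $x=1-\epsilon/2$. By Stirling's formula, a $\mathrm{Bin}(l,q)$ variable takes each of the $\lfloor\sqrt l\rfloor$ values just below $\tau_xl$ with probability $l^{-1/2-x^2+o(1)}$. So each row of $C^*$ has fewer than $\tau_xl$ ones with probability at least $l^{-x^2+o(1)}$. The $l$ rows are independent and $x<1$. Hence whp $C^*$ is not a $\tau$-AFI for any $\tau\ge\tau_x$.

At density $\tau_x$, relations (3.3) and (6.13) give $n/n_{l+1}\to\infty$. Thus $k_0\ge l+1$ in the proof of Theorem 2. By (6.7), whp there is a square $\tau_x$-AFI of side greater than $l$. That square is also a $\tau$-AFI for every $\tau<\tau_x$, so $C^*$ is not a largest one for any such $\tau$. ∎
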